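# Cox Regression with Time-Dependent Covariates and Nonignorable Dropout in Prevalent Cohorts: Minimax Rates and a Roughness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a prevalent cohort, disease markers are recorded only between recruitment and exit, and dropout may be related to prognosis. We study the Cox model when the time from recruitment to dropout depends in an unspecified way on the failure time and on the whole covariate path, including its unobserved past and future. We assume that the entry time is independent of these variables in the population and that the dropout time has a bounded conditional density. We also impose boundedness, positivity and Lipschitz conditions. The truncation distribution is unknown.

We determine the minimax rate for the regression coefficient. If the root mean square increment of the covariate over a lag $v$ is $O(v^\alpha)$, the rate is $n^{-1/2}$ for $\alpha>1/2$, $(\log n/n)^{1/2}$ for $\alpha=1/2$, and $n^{-1/(3-2\alpha)}$ for $\alpha<1/2$. The logarithm cannot be removed even for a single treatment switch. One pseudo-partial likelihood estimator attains all three rates without knowledge of $\alpha$. If dropout may also depend on the entry time, the minimax rate is $n^{-1/3}$.

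**Keywords:** Biased sampling; Cox regression model; Dependent censoring; Minimax rate; Risk set sampling; Time-dependent covariates.

## 1 Introduction

A prevalent cohort study recruits people who already have a disease and follows them until failure or censoring. Its risk sets can be distorted twice. Long survivors are more likely to be recruited, and those who remain under observation may differ in prognosis from those who leave.

The first distortion is well understood. Wang et al. (1993) used the partial likelihood with delayed entry. Wang (1996) restored the population risk structure by sampling from the risk sets, and Tsai (2009) and Qin and Shen (2010) developed weighted methods for censored data. Aghababaei Jazi (2022), our starting point, proposed risk set sampling for censored data with a known truncation distribution. That paper takes the residual censoring time to be independent of the entry time, the failure time and the covariates, and closes by asking for a study of covariate-dependent censoring. Censoring is often called informative in this literature because the failure and censoring times share the time before recruitment (Asgharian and Wolfson, 2005). Dropout itself is still assumed to be unrelated to prognosis.

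The second distortion is harder. In an incident cohort it makes the survival distribution unidentifiable (Tsiatis, 1975). One remedy assumes that the observed history explains dropout (Robins and Finkelstein, 2000). Others model the dependence through shared random effects (Wu and Carroll, 1988) or through a copula, which may be known (Huang and Zhang, 2008), parametric (Deresa and Van Keilegom, 2024), or Archimedean with an excluded covariate (Tedesco, 2026). Regression structure on both latent times can also give identification (Heckman and Honoré, 1989; Lee and Lewbel, 2013). With the dependence unspecified, Willems et al. (2025) obtain bounds on the Cox coefficients.

In this article we keep one part of the usual prevalent cohort assumption, namely that the entry time is independent of the other variables in the population. The joint law of dropout, failure and a time-dependent covariate is otherwise restricted only by the Cox model, a bound on the conditional dropout density, and regularity conditions. We show that hazard ratios can then be estimated consistently, and we find the best possible rate.

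That rate depends on the roughness of the covariate path, which does not affect the root-$n$ rate under independent censoring (Andersen and Gill, 1982). Root-$n$ estimation is possible for paths smoother than Brownian motion, including fixed covariates. Jump processes and diffusions lie exactly at the threshold. We know of no earlier result of this kind for the Cox model.

Several of our tools have precedents. Using new entrants as an undistorted sample is the idea behind refreshment samples in panel surveys (Hirano et al., 2001). Hall and Yatchew (2007) recover a function from noisy partial derivatives by nonlocal averaging. Our variance reduction is a control variate of Stein's type. It is built from the averaging operator in the trace theorem of Gagliardo (1957), where the exponent $1/2$ also appears.

Section 2 gives the model. Section 3 constructs the estimator and states the theorems. Section 4 gives examples, and Section 5 discusses the scope of the results. The regularity conditions and proofs are in the Appendix.

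## 2 Notation and Preliminaries

Let $T$ be the time from onset to failure, $A\in[0,\tau]$ the time from onset to recruitment, and $C$ the time from recruitment to dropout. Let $Z=\{Z(t):t\le T\}$ be a left-continuous covariate process in $\mathbb R^p$. We write $\tilde P,\tilde E$ for the population law and $P,E$ for the law given $T>A$. Follow-up ends $\nu$ time units after recruitment, and $\tau_1=\tau+\nu$. Put

$$X=\min(T-A,C,\nu),\qquad \Delta=1\{T-A\le \min(C,\nu)\},\qquad Y=A+X .$$

The data are $n$ independent copies, under $P$, of $O=(A,X,\Delta,\{Z(t):A\le t\le Y\})$. Their empirical mean is denoted by $\mathbb P_n$.

In the population, $1\{T\le t\}$ has intensity

$$1\{T\ge t\}\,\lambda_0(t)\exp\{\beta_0'Z(t)\},\qquad 0\le t\le\tau_1, \tag{2.1}$$

with respect to the history of failure and covariates. This history does not include $C$. About entry and dropout we assume, for a constant $M$, that

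$$A\text{ is independent of }(T,C,Z),\quad\text{and given }(T,Z),\ C\text{ has a density at most }M\text{ on }[0,\nu]. \tag{2.2}$$

The roughness of the covariate is described by an exponent $\alpha\in(0,1]$ such that

$$\tilde E\big[|Z(t+v)-Z(t)|^2;\ T>t+v\big]\le Mv^{2\alpha},\qquad t\le\tau,\ v\le\nu . \tag{2.3}$$

Let $\mathcal P(\alpha,M)$ be the set of laws satisfying (2.1)–(2.3) and conditions C1–C3 of the Appendix. Those conditions require:

- bounded, nondegenerate covariates, and $|\beta_0|\le R$ for a known $R>0$;
- a positive chance of complete follow-up;
- a positive Lipschitz entry density $g$ and baseline hazard $\lambda_0$;
- Lipschitz dependence on $t$ of the risk set moments

$$s^{(k)}(\beta,t)=\tilde E\big[Z(t)^{\otimes k}e^{\beta'Z(t)}\mid T>t\big],\qquad k=0,1,2 .$$

Let $S(t)=\tilde P(T>t)$. By (2.1), the marginal hazard of $T$ is $\lambda(t)=\lambda_0(t)s^{(0)}(\beta_0,t)$. The mean covariate of those failing at $t$ is $e(t)=s^{(1)}(\beta_0,t)/s^{(0)}(\beta_0,t)$.

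Fix $d>0$ and a smooth, nonzero weight $w\ge0$ supported in $[d,\tau-d]$. Then $\beta_0$ is the unique maximizer of

$$\beta'\!\int w\lambda e\,dt-\int w(t)\lambda(t)\log s^{(0)}(\beta,t)\,dt. \tag{2.4}$$

Dropout biases the usual estimates of all three ingredients, $s^{(0)}$, $\lambda$ and $\int w\lambda e$. We replace them in turn.

## 3 Estimation and Asymptotics

### 3.1 Pseudo-partial Likelihood Method

Divide $[0,\tau]$ into entry strata of width $b=\tau/\lceil n^{2/3}\rceil$. Define risk sets matched on both time scales by

$$\mathcal R_i(v)=\{j: A_j\text{ is in the stratum of }A_i,\ X_j\ge v\}.$$

With $\omega_i=b/|\mathcal R_i(0)|$, the statistic $\hat I(f)=\sum_i\omega_if(O_i)$ estimates $I(f)=\int_0^\tau E(f\mid A=a)\,da$.

Let $K$ be a smooth even probability density supported in $[-1,1]$, and let $K_h=K(\cdot/h)/h$. Put $h_1=n^{-1/3}$ and $h_2=n^{-3/10}$.

**The risk sets.** Subjects recruited at disease duration $t$ are a random sample of the population at risk at $t$, because they have had no time to drop out. We therefore set

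$$\hat s^{(k)}(\beta,t)=\hat I\big[K_{h_1}(A-t)Z(A)^{\otimes k}e^{\beta'Z(A)}\big].$$

**The marginal hazard.** Call $W(a,v)$ *admissible* if it is Lipschitz on $[0,\tau]\times[0,\nu]$ and vanishes when $a=0$, $a=\tau$ or $v=\nu$. Define

$$\hat\Lambda(W)=b\sum_{i:X_i<\nu}\frac{(\partial_aW-\Delta_i\partial_vW)(A_i,X_i)}{|\mathcal R_i(X_i)|}.$$

This is a Nelson–Aalen sum to which dropouts also contribute. Lemma 6.3 shows that it estimates $\Lambda(W)=\int W(a,0)\lambda(a)\,da$. With $\sigma=d/(2\nu)$, put

$$\hat\lambda(t)=\hat\Lambda(W^t),\qquad W^t(a,v)=(1-v/\nu)K_{h_2+\sigma v}(a-t).$$

**The covariate at failure.** This ingredient determines the rate. For $0<\epsilon\le\nu$, let $N_\epsilon=\Delta1\{X\le\epsilon\}/\epsilon$. Few subjects drop out within time $\epsilon$, so $E\{N_\epsilon Z(Y)\mid A=a\}=\lambda(a)e(a)+O(\epsilon)$. The variance, however, is of order $1/\epsilon$, which leads only to the rate $n^{-1/3}$.

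To cancel most of this variance, define

$$\bar Z=\frac1X\int_A^YZ(t)\,dt,\qquad B=(1-X/\nu)\bar Z,\qquad m(a)=E(B\mid A=a).$$

Let $Z^*=\bar Z$ if $\Delta=1$ and $X>\epsilon$, and let $Z^*=Z(Y)$ otherwise. Put

$$\xi_\epsilon=\frac{Z^*-Z(A)}{X\vee\epsilon}+\frac{Z(A)-(1-\Delta)Z(Y)}{\nu},\qquad f_\epsilon=w(A)\xi_\epsilon+\dot w(A)B, \tag{3.1}$$

where a dot denotes a derivative. These formulas also define $\xi_0$ and $f_0$. The central identity, proved in Lemma 6.1, is

$$\int w\lambda e=I(f_\epsilon)+\int w\lambda m+O(\epsilon). \tag{3.2}$$

It holds for every dropout law allowed by (2.2). In (3.1) the large factor $1/(X\vee\epsilon)$ multiplies only an *increment* of the covariate. The variance is therefore governed by $\int_0^\nu v^{2\alpha}(v\vee\epsilon)^{-2}dv$, which stays bounded as $\epsilon\to0$ exactly when $\alpha>1/2$.

Let $\hat m(t)=\hat I[K_{h_1}(A-t)B]$. Substitution in (2.4) gives the log pseudo-partial likelihood

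$$\ell_n(\beta,\epsilon)=\beta'\Big\{\hat I(f_\epsilon)+\int w\hat\lambda\hat m\Big\}-\int w(t)\hat\lambda(t)\log\hat s^{(0)}(\beta,t)\,dt. \tag{3.3}$$

Let $\hat\beta(\epsilon)$ maximize (3.3) over $|\beta|\le R+1$. Set it to zero if a stratum is empty.

Among the values $\epsilon_j=2^jn^{-1/2}\le\nu$, $j\ge0$, let $\hat\epsilon$ be the smallest for which

$$\mathbb P_n|f_{\epsilon_j}|^2\le n\epsilon_j^2, \tag{3.4}$$

or the largest if none qualifies. The proposed estimator is $\hat\beta=\hat\beta(\hat\epsilon)$. It uses no knowledge of $g$, $\alpha$, $M$ or the dropout law.

### 3.2 Asymptotic Properties

Define

$$r_n(\alpha)=\begin{cases}n^{-1/2},&1/2<\alpha\le1,\\ (\log n/n)^{1/2},&\alpha=1/2,\\ n^{-1/(3-2\alpha)},&0<\alpha<1/2.\end{cases}$$

**Theorem 3.1.** Consider the class $\mathcal P(\alpha,M)$ defined by (2.1)–(2.3) and C1–C3.

(a) For every $\alpha$ and $M$,

$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(\alpha,M)}P\{|\hat\beta-\beta_0|>x\,r_n(\alpha)\}=0 .$$

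(b) For every $\alpha$ and every sufficiently large $M$, there is $c>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\sup_{\mathcal P(\alpha,M)}P\{|\tilde\beta-\beta_0|\ge c\,r_n(\alpha)\}\ge1/4,$$

where the infimum is over all estimators. This remains true if $g$ is known. For $\alpha=1/2$ and $p=1$, it remains true if $Z$ is binary and jumps at most once.

For inference we take a slightly smaller window, $\epsilon_n^\circ=n^{-1/2}(\log n)^{-1/4}$, and write $\check\beta=\hat\beta(\epsilon_n^\circ)$. Let

$$\Gamma(\beta)=\int w\lambda\Big\{\frac{s^{(2)}}{s^{(0)}}-\Big(\frac{s^{(1)}}{s^{(0)}}\Big)^{\otimes2}\Big\}(\beta,t)\,dt,$$

and let $\hat\Gamma$ be minus the Hessian of (3.3) at $\check\beta$.

**Theorem 3.2.** Fix a law in $\mathcal P(\alpha,M)$.

(a) If $\alpha>1/2$, then $\check\beta-\beta_0=\Gamma(\beta_0)^{-1}\mathbb P_n\psi+o_P(n^{-1/2})$, where $\psi$, given in (6.8), is centered and square integrable. Hence $n^{1/2}(\check\beta-\beta_0)$ is asymptotically normal with mean zero.

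(b) Let $\alpha=1/2$. Suppose there is $c>0$ such that, for all small $v$, the conditional density of $C$ at $v$ is at least $c$ and

$$\tilde E[\{Z(t+v)-Z(t)\}^{\otimes2};\,T>t+v]\succeq cvI_p\quad\text{for all }t\le\tau .$$

Then, with $\hat\Sigma=n\sum_i\omega_i^2f_{\epsilon_n^\circ}(O_i)^{\otimes2}$,

$$n^{1/2}\hat\Sigma^{-1/2}\hat\Gamma(\check\beta-\beta_0)\to N(0,I_p)\quad\text{in distribution}.$$

The last theorem measures the value of the independence between entry and dropout. Define $\mathcal P^\circ(\alpha,M)$ like $\mathcal P(\alpha,M)$, with two changes to (2.2). The entry time need only be independent of $(T,Z)$, and the density bound for $C$ holds given $(A,T,Z)$.

**Theorem 3.3.** For every $\alpha$ and every sufficiently large $M$, the minimax rate over $\mathcal P^\circ(\alpha,M)$, with $g$ unknown, is $n^{-1/3}$. That is, both displays of Theorem 3.1 hold for this class and rate, the first for a modified estimator.

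## 4 Examples

**A spurious effect.** Let $Z$ be a fixed Bernoulli$(1/2)$ covariate. Let $T$ be standard exponential and independent of $Z$, so that $\beta_0=0$, and let $A$ be uniform. Suppose

$$\tilde P(T>t,C>v\mid Z)=\exp\{-t-v-Zv\min(t,\tau_1)\}.$$

After follow-up time $v$, subjects still observed fail at rate $1+Zv$. The limiting partial likelihood score at zero is thus positive, and the partial likelihood estimator is inconsistent. This law belongs to $\mathcal P(1,M)$ for large $M$, so $\check\beta$ is root-$n$ consistent and asymptotically normal. For fixed covariates, (3.1) reduces to $\xi_\epsilon=\Delta Z/\nu$ and no window has to be chosen.

**Random trajectories.** Let a marker follow a linear trajectory with bounded random intercept and slope. Suppose dropout depends on these coefficients and on $T$ through any bounded conditional density. Then $\alpha=1$. Neither the random effects nor the dropout mechanism needs a parametric model.

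**Switches and rough markers.** The indicator of a treatment started at a bounded rate satisfies (2.3) with $\alpha=1/2$. So does a bounded Itô process with bounded coefficients. In both cases C3 follows from the boundedness of the rates or coefficients. Condition C3 also holds for a bounded stationary external covariate of any roughness. To see this, shift time so that $t$ becomes the origin and use the Lipschitz continuity of $\lambda_0$.

## 5 Discussion

Under (2.2) and the regularity conditions, variation in the entry time can replace a model for dropout in Cox regression. This costs nothing in rate for smooth covariates, a factor $(\log n)^{1/2}$ at Brownian roughness, and a power of $n$ beyond it. Knowing the truncation distribution does not improve these rates.

The independence in (2.2) is weaker than independence of $C$ from $(A,T,Z)$. It neither contains nor is contained in the conditional independence used by the partial likelihood. In particular, a dropout rate driven by the current value $Z(A+v)$ generally makes $C$ depend on $A$, and then Theorem 3.3 is the relevant result.

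We have assumed that the covariate is observed throughout follow-up. We have not optimized $w$ or the asymptotic variance, and we have not studied finite sample performance. Covariates measured only at visits would need a separate analysis.

## 6 Appendix

The regularity conditions are as follows.

**C1.** $A$ has a density $g$ on $[0,\tau]$. Both $g$ and $\lambda_0$ are $M$-Lipschitz with values in $[1/M,M]$.

**C2.** $|Z|\le M$, $|\beta_0|\le R$ and $\tilde P(T>\tau_1,C>\nu)\ge1/M$. For $t\le\tau$, the covariance matrix of $Z(t)$ given $T>t$ is at least $I_p/M$.

**C3.** For $k\le2$ and $|\beta|\le R+1$, the function $s^{(k)}(\beta,\cdot)$ is $M$-Lipschitz on $[0,\tau_1]$.

Throughout, $n$ is large. Constants in $\lesssim$, $O(\cdot)$ and $O_P(\cdot)$ are uniform over the class, except in the proof of Theorem 3.2. The symbol $\|\cdot\|$ is the $L^2(P)$ norm for random variables and the Lebesgue $L^2$ norm for functions of $a$ or $(a,v)$. A bar over such a function denotes its average in $a$ within each stratum. Put

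$$F(t,v)=\tilde P(T>t,C>v),\qquad \rho(a,v)=g(a)F(a+v,v)/\tilde P(T>A).$$

Thus $\rho(a,v)\,da=P(A\in da,X\ge v)$. By (2.1), (2.2), C1 and C2, the functions $F$ and $\rho$ are Lipschitz and bounded away from zero. Given $A$, the variable $X$ has a bounded density on $[0,\nu)$.

### Preliminary lemmas

Let $V(\epsilon)$ equal $1$, $1+\log(\nu/\epsilon)$ or $\epsilon^{2\alpha-1}$ according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$.

**Lemma 6.1.** Identity (3.2) holds, $m$ is Lipschitz, and

$$|f_\epsilon|\lesssim1/\epsilon,\qquad E(|f_\epsilon|\mid A)\lesssim1,\qquad \|f_\epsilon\|^2\lesssim V(\epsilon).$$

If $\alpha>1/2$, then $\|f_\epsilon-f_0\|\to0$ as $\epsilon\to0$.

*Proof.* For $j=1,2$ and any function $\phi\ge0$,

$$E\big[|Z^*-Z(A)|^j\phi(X);\,X<\nu\mid A=a\big]\lesssim\int_0^\nu v^{j\alpha}\phi(v)\,dv. \tag{6.1}$$

For dropouts, condition on $(T,Z)$, bound the density of $C$ by $M$, and use (2.3). For failures, discard the restriction $C\ge T-a$, use the bounded intensity (2.1), and apply (2.3), with Jensen's inequality when $Z^*=\bar Z$.

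Taking $\phi(v)=(v\vee\epsilon)^{-j}$ gives the moment bounds for $\xi_\epsilon$, and hence for $f_\epsilon$. The pointwise bound is immediate. Since $f_\epsilon=f_0$ when $X>\epsilon$, (6.1) also gives $\|f_\epsilon-f_0\|^2\lesssim\epsilon^{2\alpha-1}$ for $\alpha>1/2$.

Now hold $(T,C,Z)$ fixed and vary the entry time. Let $k(v)=(v\vee\epsilon)^{-1}-\nu^{-1}$ and $X(a)=\min(T-a,C,\nu)$. Define

$$B_\epsilon(a)=k\{X(a)\}\int_a^{a+X(a)}Z(t)\,dt\quad(a<T),\qquad B_\epsilon(a)=0\quad(a\ge T).$$

This function is Lipschitz in $a$, with a deterministic constant. At almost every $a<T$, its derivative is

$$\dot B_\epsilon(a)=\begin{cases}k(X)\{Z(Y)-Z(a)\},&\Delta=0,\\ 1\{X>\epsilon\}\bar Z/X-k(X)Z(a),&\Delta=1.\end{cases}$$

In both cases this equals $\xi_\epsilon-N_\epsilon Z(Y)$, evaluated at entry time $a$.

Let $m_\epsilon(a)=E\{B_\epsilon(A)\mid A=a\}$. The independence in (2.2) gives $S(a)m_\epsilon(a)=\tilde EB_\epsilon(a)$. Differentiating and dividing by $S$, we obtain almost everywhere

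$$\dot m_\epsilon-\lambda m_\epsilon=E\{\xi_\epsilon-N_\epsilon Z(Y)\mid A=a\}. \tag{6.2}$$

Next, $\tilde P(a<T\le a+\epsilon,\,C\le\epsilon)\lesssim\epsilon^2$. Hence by (2.1), C1 and C3,

$$E\{N_\epsilon Z(Y)\mid A=a\}=\frac1{\epsilon S(a)}\int_a^{a+\epsilon}S\lambda e\,dt+O(\epsilon)=\lambda(a)e(a)+O(\epsilon). \tag{6.3}$$

Since $|B_\epsilon|\le M$, (6.2) shows that $m_\epsilon$ is Lipschitz uniformly in $\epsilon$. Also $B_\epsilon(A)=B$ unless $X<\epsilon$, so $|m_\epsilon-m|\lesssim\epsilon$, and $m$ is Lipschitz. Finally, multiply (6.2) by $w$, integrate by parts and use (6.3). This gives (3.2). ∎

For $0\le v<\nu$, let $\hat I_v(f)=\sum_{i:X_i\ge v}bf(O_i)/|\mathcal R_i(v)|$, so that $\hat I_0=\hat I$.

**Lemma 6.2.** There is a sequence $\delta_n\to0$ with the following property. For every $v$ and every $f\in L^2(P)$, with $u(a)=E(f\mid A=a,X\ge v)$,

$$\Big\|\hat I_v(f)-\int_0^\tau u-\mathbb P_n\frac{1\{X\ge v\}\{f-u(A)\}}{\rho(A,v)}\Big\|\lesssim n^{-1/2}\big(\delta_n\|f\|+\|u-\bar u\|\big).$$

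In particular, $\|\hat I(f)-I(f)\|\lesssim n^{-1/2}\|f\|$.

*Proof.* The number at risk in each stratum is binomial with mean of order $n^{1/3}$. Chernoff's bound gives two facts. Some stratum has nobody at risk with probability at most $\exp(-cn^{1/3})$. On $\{X_i\ge v\}$,

$$E\big[\{nb/|\mathcal R_i(v)|-1/\bar\rho(A_i,v)\}^2\mid O_i\big]\to0\quad\text{uniformly}. \tag{6.4}$$

Let $\tilde u$ be the stratum average of $u$ weighted by $\rho(\cdot,v)$. When every stratum has someone at risk, $\hat I_v(\tilde u)=\int\tilde u$. Otherwise the difference is at most $\int|\tilde u|\lesssim\|f\|$. Since $\rho$ is Lipschitz, $|\int\tilde u-\int u|\lesssim b\|f\|$, and $b=o(n^{-1/2})$.

Given the stratum labels and the at-risk indicators, the variables $f(O_i)-\tilde u(A_i)$ of those at risk are independent and centered. By (6.4), replacing their weights $b/|\mathcal R_i(v)|$ by $1/\{n\bar\rho(A_i,v)\}$ costs $o(n^{-1/2})\|f\|$ in $L^2$.

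Finally, $1\{X\ge v\}(f-\tilde u)/\bar\rho$ and $1\{X\ge v\}(f-u)/\rho$ are both centered. Their $L^2$ distance is $\lesssim b\|f\|+\|u-\bar u\|$. ∎

Let $H(a,v)=-\log F(a+v,v)$. For admissible $W$, put $q=\partial_aW\,\partial_vH-\partial_vW\,\partial_aH$ and

$$\phi_W=1\{X<\nu\}\frac{(\partial_aW-\Delta\partial_vW)(A,X)}{\rho(A,X)}-\int_0^X\frac{q(A,v)}{\rho(A,v)}\,dv .$$

**Lemma 6.3.** For admissible $W$, we have $E\phi_W=0$, $\|\phi_W\|\lesssim\|\nabla W\|$ and

$$\|\hat\Lambda(W)-\Lambda(W)\|\lesssim n^{-1/2}\|\nabla W\|.$$

For a fixed law and fixed $W$, $\hat\Lambda(W)-\Lambda(W)=\mathbb P_n\phi_W+o_P(n^{-1/2})$.

*Proof.* Given $A=a$, failure and dropout at follow-up time $v$ have subdensities $-\partial_tF/S(a)$ and $-\partial_vF/S(a)$, with the derivatives evaluated at $(a+v,v)$. So, almost everywhere, the failure hazard is $\partial_aH$ and the total exit hazard is $\partial_vH$. Both are bounded.

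Integration by parts gives

$$\iint q\,da\,dv=-\int\partial_aW(a,0)H(a,0)\,da=\Lambda(W).$$

The first equality holds for smooth $H$ and extends to Lipschitz $H$ by mollification. The second uses $H(a,0)=-\log S(a)$.

Work on the follow-up scale, in the filtration generated by all entry times and the observed exits, without covariates. The compensator of the sum $\hat\Lambda(W)$ is $\int_0^\nu\hat I_v\{q(A,v)\}\,dv$. Apply Lemma 6.2 to $f=q(A,v)$, for which the linear term is zero, and integrate over $v$. The compensator differs from $\Lambda(W)$ in $L^2$ by $\lesssim n^{-1/2}(\delta_n\|q\|+\|q-\bar q\|)$.

The variable $\phi_W$ is the martingale integral of one subject with weight $1/\rho$. It is therefore centered, with $\|\phi_W\|\lesssim\|\nabla W\|$. By the martingale isometry, (6.4) and $|\rho-\bar\rho|\lesssim b$, the martingale part of $\hat\Lambda(W)$ differs from $\mathbb P_n\phi_W$ by $o(n^{-1/2})\|\nabla W\|$ in $L^2$. It remains to note that $\|q\|\lesssim\|\nabla W\|$, and that $\|q-\bar q\|\to0$ for fixed $q$. ∎

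Let $\varphi=w(m-e)$. For $h\ge0$ define, coordinatewise,

$$W_h(a,v)=(1-v/\nu)\int K(x)\,\varphi\{a-(h+\sigma v)x\}\,dx .$$

Define also

$$G=w(A)\big[\lambda(A)B-\lambda_0(A)e^{\beta_0'Z(A)}\{Z(A)-e(A)\}\big].$$

For $h\le d/2$ the functions $W_h$ are admissible, with uniformly bounded gradients. By dominated convergence, $\|\nabla W_h-\nabla W_0\|\to0$ as $h\to0$. Let $U_n(\epsilon)$ be the gradient of (3.3) at $\beta_0$.

**Lemma 6.4.** There are functions $G_n$ with $\sup|G_n-G|\lesssim h_1$ such that

$$U_n(\epsilon)=(\hat I-I)(f_\epsilon+G_n)+(\hat\Lambda-\Lambda)(W_{h_2})+O(\epsilon)+O_P(n^{-8/15}), \tag{6.5}$$

where the last term does not depend on $\epsilon$. Minus the Hessian of (3.3) converges in probability to $\Gamma(\beta)$, uniformly in $|\beta|\le R+1$ and over the class. With probability tending to one, $|\hat\beta(\epsilon)-\beta_0|\lesssim|U_n(\epsilon)|$ for all $\epsilon$.

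*Proof.* Let $t\in[d,\tau-d]$. The functions $s^{(k)}$, $m$ and $\lambda$ are Lipschitz, and $\|\nabla W^t\|^2\lesssim\int_0^\nu(h_2+\sigma v)^{-3}dv\lesssim h_2^{-2}$. Lemmas 6.2 and 6.3 therefore give

$$\begin{aligned}\|\hat s^{(k)}(\beta,t)-s^{(k)}(\beta,t)\|+\|\hat m(t)-m(t)\|&\lesssim h_1+(nh_1)^{-1/2}\lesssim n^{-1/3},\\ \|\hat\lambda(t)-\lambda(t)\|&\lesssim h_2+n^{-1/2}/h_2\lesssim n^{-1/5}.\end{aligned}\tag{6.6}$$

We may assume that no stratum is empty. Then $\hat I[K_{h_1}(A-t)]=1+O(b/h_1)$, so $\hat s^{(0)}$ is bounded away from zero. At $\beta_0$, the ratio $\hat e=\hat s^{(1)}/\hat s^{(0)}$ satisfies

$$\hat e-e=\frac{\hat s^{(1)}-e\hat s^{(0)}}{s^{(0)}}+O\big(|\hat s^{(0)}-s^{(0)}|^2+|\hat s^{(1)}-s^{(1)}|^2\big).$$

Expand $U_n(\epsilon)=\hat I(f_\epsilon)+\int w\hat\lambda(\hat m-\hat e)$. Use (3.2), and bound the products of errors by (6.6) and the Cauchy–Schwarz inequality. This yields

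$$\begin{aligned}U_n(\epsilon)={}&(\hat I-I)(f_\epsilon)+\int\varphi(\hat\lambda-\lambda)+\int w\lambda(\hat m-m)\\&-\int w\lambda_0(\hat s^{(1)}-e\hat s^{(0)})+O(\epsilon)+O_P(n^{-8/15}).\end{aligned}$$

If $u_1,u_2$ are Lipschitz and $u_1$ is supported in $[d,\tau-d]$, the symmetry of $K$ gives, for small $h$,

$$\int(K_h*u_1-u_1)u_2=-\frac12\iint K(x)\prod_{j=1}^2\{u_j(t+hx)-u_j(t)\}\,dx\,dt=O(h^2). \tag{6.7}$$

Since $\int\varphi\hat\lambda=\hat\Lambda(W_{h_2})$, the first integral in the expansion is $(\hat\Lambda-\Lambda)(W_{h_2})+O(h_2^2)$. Likewise, the other two together equal $(\hat I-I)(G_n)+O(h_1^2)$. Here $G_n$ is $G$ with $w\lambda$, $w\lambda_0$ and $w\lambda_0e$ replaced by their convolutions with $K_{h_1}$. This proves (6.5).

The Hessian does not depend on $\epsilon$, and it converges at each $\beta$ by (6.6). It is Lipschitz in $\beta$ with constant $\lesssim\int w|\hat\lambda|=O_P(1)$, so the convergence is uniform. By C1 and C2, $\Gamma(\beta)$ is uniformly positive definite. Thus (3.3) is strongly concave with probability tending to one, which gives the last claim. ∎

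### Proof of Theorem 3.1(a)

Write $r_n=r_n(\alpha)$. By Lemmas 6.2–6.4, it suffices to show that $\hat\epsilon$ and $(\hat I-I)(f_{\hat\epsilon})$ are $O_P(r_n)$. The function $V$ is nonincreasing, and $V(r_n)\lesssim nr_n^2$ in all three cases.

Fix $x\ge2$, and let $\epsilon^*$ be the grid value in $[xr_n,2xr_n)$. By Markov's inequality, (3.4) fails at $\epsilon^*$ with probability $\lesssim x^{-2}$.

Call $j$ *bad* if $\|f_{\epsilon_j}\|^2>x4^j$, and recall that $n\epsilon_j^2=4^j$. Since $|f_\epsilon|\lesssim1/\epsilon$, the variance of $\mathbb P_n|f_{\epsilon_j}|^2$ is $\lesssim4^{-j}\|f_{\epsilon_j}\|^2$. By Chebyshev's inequality, a bad $j$ satisfies (3.4) with probability $\lesssim16^{-j}/x$. So the probability that any bad $j$ does is $\lesssim1/x$.

For the remaining indices, Lemma 6.2 gives

$$\sum_{j\text{ not bad},\ \epsilon_j\le\epsilon^*}\|(\hat I-I)(f_{\epsilon_j})\|^2\lesssim x\sum_{\epsilon_j\le\epsilon^*}\epsilon_j^2\lesssim x\epsilon^{*2}.$$

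Hence, outside an event of probability $\lesssim1/x$, we have $\hat\epsilon\le\epsilon^*$ and $|(\hat I-I)(f_{\hat\epsilon})|\le x\epsilon^*\le2x^2r_n$. ∎

### Proof of Theorem 3.1(b)

It suffices to take $p=1$, since independent fixed random signs with zero coefficients can be appended. Fix any $g$ satisfying C1. We will change the hazard ratio and place the entire change among subjects destined to drop out, whose short records reveal little of it.

**A general construction.** Let a latent variable $\zeta$ determine a bounded path $Z$ on $[0,\tau_1]$. Under $Q_0$, let $T$ be standard exponential and independent of $\zeta$. Choose a bounded centered function $\chi(\zeta)$ and a Lipschitz function $\mu(t)$.

For small $\theta>0$, define $Q_\theta$ as follows. The variable $\zeta$ has relative density $1+\theta\chi$. Given $\zeta$, the hazard of $T$ is $\exp[\theta\{Z(t)-\mu(t)\}]$ up to $\tau_1$, and $1$ afterwards. Then (2.1) holds with $\beta_0=\theta$. The likelihood ratio $L=dQ_\theta/dQ_0$ satisfies $|L-1|\lesssim\theta$. For $y\le\tau_1$,

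$$E_{Q_0}(L\mid\zeta,T>y)=1+\theta J(y)+O(\theta^2),\qquad J(y)=\chi-\int_0^y(Z-\mu)\,dt .$$

Let $\kappa$ be a probability density on $[0,\nu]$, extended by zero, such that $2\nu|L-1|\kappa\le1/2$. Give $(\zeta,T,C)$ the density

$$\frac1{2\nu}+(L-1)\kappa(v),\qquad 0\le v\le2\nu,$$

with respect to $Q_0\times dv$, and let $A$ be independent of these variables. The marginal law of $(\zeta,T)$ is exactly $Q_\theta$. The conditional density of $C$ is bounded, and $\tilde P(T>\tau_1,C>\nu)=e^{-\tau_1}/2$.

Let $P_\theta$ be the resulting law of $O$, and let $E_0$ denote expectation at $\theta=0$. Then

$$\frac{dP_\theta}{dP_0}=\frac{1+\Xi}{1+E_0\Xi},\qquad \Xi=E_0\{2\nu(L-1)\kappa(C)\mid O\},\qquad|\Xi|\le\frac12 .$$

The chi-square divergence $D_\theta$ of $P_\theta$ from $P_0$ is therefore at most $4E_0\Xi^2$. There are three kinds of record.

- If $X=\nu$, then $\Xi=0$.
- For a failure at $X=v$, we have $|\Xi|\lesssim\theta\int_v^\nu\kappa$.
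- For a dropout with $A=a$ and $X=v$, we have $\Xi=2\nu\kappa(v)[\theta E_0\{J(a+v)\mid Z_{[a,a+v]}\}+O(\theta^2)]$.

With $\gamma(v)=\sup_{a\le\tau}E_0\big[E_0\{J(a+v)\mid Z_{[a,a+v]}\}^2\big]$, it follows that

$$D_\theta\lesssim\theta^2\int_0^\nu\Big[\Big(\int_v^\nu\kappa\Big)^2+\kappa(v)^2\{\gamma(v)+\theta^2\}\Big]dv. \tag{$*$}$$

In each case below we take $\theta=cr_n$ and show that $D_\theta\lesssim c^2/n$. For small $c$, the chi-square divergence between the $n$-fold products is then $(1+D_\theta)^n-1\le1$. Their total variation distance is thus at most $1/2$. By Le Cam's two-point argument, any estimator errs by at least $\theta/2$ with probability at least $1/4$ under one of the two laws.

In each construction, $Z(t)$ has variance bounded away from zero under $Q_0$, and $L$ is close to one. So C1, C2 and (2.2) hold for large $M$, and only (2.3) and C3 need checking.

**Case $\alpha>1/2$.** Let $Z$ be a fixed random sign, let $\chi=\mu=0$, and let $\kappa$ be uniform. Conditions (2.3) and C3 hold, and $(*)$ gives $D_\theta\lesssim\theta^2$.

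**Case $\alpha=1/2$.** Let $\zeta$ be uniform on $[-1,\tau_1+1]$, and let $Z(t)=1\{t>\zeta\}$. A jump within a lag $v$ has probability $O(v)$, which gives (2.3) and C3. Put

$$\mu(t)=Q_0(\zeta<t),\qquad \chi(x)=\frac d{dx}\Big\{(\tau_1+1-x)\int_0^{x\vee0}\mu\Big\}.$$

Then $\chi$ is bounded and centered. For $0\le y\le\tau_1$ we have $E_0(\chi\mid\zeta\ge y)=-\int_0^y\mu$, and hence $E_0\{J(y)\mid\zeta\ge y\}=0$. Since $E_0J(y)=0$, we also have $E_0\{J(y)\mid\zeta<y\}=0$.

The conditional mean of $J(a+v)$ is therefore $0$ if the path is identically zero on $[a,a+v]$. It is $O(v)$ if the path is identically one, because $J$ is Lipschitz. The remaining event has probability $O(v)$, and $J$ is bounded. Thus $\gamma(v)\lesssim v$.

Let $\epsilon=n^{-1/4}$ and $l=\log(\nu/\epsilon)$. Take $\kappa(v)=1/(lv)$ on $[\epsilon,\nu]$ and zero elsewhere. Then $\theta\sup\kappa\to0$ and $\int_v^\nu\kappa\le\log(\nu/v)/l$. By $(*)$,

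$$D_\theta\lesssim\theta^2\big(l^{-2}+l^{-1}+\theta^2/\epsilon\big)\lesssim c^2/n .$$

**Case $\alpha<1/2$.** Let $\epsilon=r_n$. Take independent variables $U$, uniform on $[0,1]$; $\Phi$, uniform on $[0,2\pi]$; and $\eta_k$, $k\in\mathbb Z$, with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. Together they form $\zeta$. With $t_k=(k+U)\epsilon$, define

$$Z(t)=Z_k=\cos(\Phi+t_k)+\epsilon^\alpha\eta_k,\qquad t_k<t\le t_{k+1}.$$

Take $\chi=-\sin\Phi$, $\mu=0$, and $\kappa$ uniform on $[0,\epsilon]$. The restriction on $\kappa$ holds for small $c$, since $\theta=c\epsilon$.

Over a lag $v\le\epsilon$, the path jumps with probability $v/\epsilon\le(v/\epsilon)^{2\alpha}$, and the jump is at most $3\epsilon^\alpha$. Over a longer lag, its increment is at most $2v+2\epsilon^\alpha$. This proves (2.3).

For C3, let $\phi$ be a smooth function. Under $Q_0$ the law of $Z(t)$ does not depend on $t$, so $E_{Q_0}[\phi\{Z(t)\};T>t]$ is a multiple of $e^{-t}$. Passing to $Q_\theta$ adds $E_{Q_0}[(L-1)\phi\{Z(t)\};T>t]$. The Lipschitz constant of this term is $\lesssim\theta(1+\epsilon^{\alpha-1})\lesssim1$, so C3 holds.

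To bound $\gamma$, fix $a$ and $v\le\epsilon$. Let $k$ be the index of the cell containing $a$, and let $\Theta=\Phi+t_k$. The path on $[a,a+v]$ is measurable with respect to

$$\mathcal G=\sigma(U,\cos\Theta,\eta_k,Z_{k+1}).$$

Up to $O(\epsilon)$, the variable $J(a+v)$ is $-\sin\Theta$ plus a linear combination of the $\eta_j$, $j<k$, with coefficients determined by $U$. That combination has mean zero given $\mathcal G$.

Given $(U,\cos\Theta,\eta_k)$, the sign $\varsigma$ of $\sin\Theta$ is symmetric, and

$$Z_{k+1}=\cos\Theta\cos\epsilon-\varsigma|\sin\Theta|\sin\epsilon+\epsilon^\alpha\eta_{k+1}.$$

The two conditional densities $p_\pm$ of $Z_{k+1}/\epsilon^\alpha$ are thus translates of each other by at most $2\epsilon^{1-\alpha}$. Their square roots are Lipschitz and supported on intervals of length two. Hence the conditional second moment of $E_0(\varsigma\mid\mathcal G)$ is

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\lesssim\epsilon^{2-2\alpha}.$$

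Jensen's inequality gives $\gamma(v)\lesssim\epsilon^{2-2\alpha}$ for $v\le\epsilon$. By $(*)$,

$$D_\theta\lesssim c^2\epsilon^2\big(\epsilon+\epsilon^{1-2\alpha}\big)\lesssim c^2\epsilon^{3-2\alpha}=c^2/n. \qquad∎$$

### Proof of Theorem 3.2

By Lemmas 6.1–6.4, $\check\beta$ is consistent. It is therefore an interior maximizer with probability tending to one, and

$$\check\beta-\beta_0=\{\Gamma(\beta_0)^{-1}+o_P(1)\}\,U_n(\epsilon_n^\circ).$$

The bias term in (6.5) is $o(n^{-1/2})$.

(a) The norm bounds in Lemmas 6.2 and 6.3 allow $f_{\epsilon_n^\circ}$, $G_n$ and $W_{h_2}$ in (6.5) to be replaced by $f_0$, $G$ and $W_0$, at cost $o_P(n^{-1/2})$. For a fixed function $u\in L^2$, we have $\|u-\bar u\|\to0$. The expansions in those lemmas then give $U_n(\epsilon_n^\circ)=\mathbb P_n\psi+o_P(n^{-1/2})$, with

$$\psi=\frac{f_0+G-E(f_0+G\mid A)}{\rho(A,0)}+\phi_{W_0}. \tag{6.8}$$

(b) Write $f=f_{\epsilon_n^\circ}$ and $\Sigma_n=E\{f^{\otimes2}/\rho(A,0)^2\}$. By Lemma 6.1, the eigenvalues of $\Sigma_n$ are $O(\log n)$. For a dropout with $X>\epsilon_n^\circ$,

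$$f=w(A)\{Z(Y)-Z(A)\}/X+O(1).$$

The two extra assumptions thus bound the eigenvalues below by $c'\int_{\epsilon_n^\circ}^{v_0}dv/v-O(1)$, for some $c',v_0>0$. So they are all of order $\log n$.

Since $E(f\mid A)$ is bounded, (6.5) and Lemmas 6.2 and 6.3 give

$$U_n(\epsilon_n^\circ)=\mathbb P_n\frac{f-E(f\mid A)}{\rho(A,0)}+o_P\{(\log n/n)^{1/2}\}.$$

The summands have covariance $\Sigma_n+O(1)$. They are bounded by $O(1/\epsilon_n^\circ)=o\{(n\log n)^{1/2}\}$, so Lindeberg's theorem applies.

Finally, $n\omega_i\rho(A_i,0)\to1$ in probability, uniformly in $i$, by Chernoff's bound. Each entry of $\mathbb P_n\{f^{\otimes2}/\rho(A,0)^2\}$ has variance $\lesssim\log n/\{n(\epsilon_n^\circ)^2\}=(\log n)^{3/2}$. Hence $\hat\Sigma=\Sigma_n+o_P(\log n)$, and Slutsky's theorem completes the proof. ∎

### Proof of Theorem 3.3

**Upper bound.** Write $N=N_{h_1}$. In (3.3), replace $f_\epsilon$ by $w(A)NZ(Y)$, $\hat m$ by zero, and $\hat\lambda(t)$ by $\hat I[K_{h_1}(A-t)N]$.

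Lemma 6.2 with $v=0$ and the bounds for $\hat s^{(k)}$ use only the independence of $A$ and $(T,Z)$. The derivation of (6.3) also remains valid. It gives in addition $E(N\mid A=a)=\lambda(a)+O(h_1)$ and $E(N^2\mid A)\lesssim1/h_1$.

It follows that $\|\hat\lambda(t)-\lambda(t)\|\lesssim n^{-1/6}$, so the Hessian converges as in Lemma 6.4. By Lemma 6.2, both $\hat I\{wNZ(Y)\}$ and $\int we\hat\lambda=\hat I[\{K_{h_1}*(we)\}(A)N]$ equal $\int w\lambda e+O_P(n^{-1/3})$. Also $\int w\hat\lambda(\hat e-e)=O_P(n^{-1/3})$. The score at $\beta_0$, and hence the estimation error, is $O_P(n^{-1/3})$.

**Lower bound.** Again take $p=1$. Let $Z$ be a fixed Bernoulli$(1/2)$ variable, let $T$ have constant hazard $e^{RZ}+\theta$, and let $g(a)\propto e^{\theta a}$. This is a Cox model with coefficient $\log\{(e^R+\theta)/(1+\theta)\}$, which lies below $R$ by an amount of order $\theta$.

The sampled law of $(A,Z)$ does not depend on $\theta$. Given $(A,Z)$, the residual life $T-A$ is exponential. Let $L=1+O(\theta)$ be the likelihood ratio of $\min(T-A,\nu)$ given $Z$, relative to $\theta=0$.

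Take $\epsilon=n^{-1/3}$, $\theta=c\epsilon$, and $\kappa$ uniform on $[0,\epsilon]$. On $\{T>A\}$, give $C$ the conditional density $\{1/(2\nu)+(L-1)\kappa(v)\}/L$ on $[0,2\nu]$. On $\{T\le A\}$, let it be uniform on that interval. For small $c$ and large $M$, these laws belong to $\mathcal P^\circ(\alpha,M)$.

Since $E_0(L\mid A,Z,T-A>v)=e^{-\theta v}$, the calculation leading to $(*)$ gives

$$D_\theta\lesssim\theta^2\int_0^\epsilon(1+v^2/\epsilon^2)\,dv\lesssim c^2/n.$$

The two-point argument finishes the proof. ∎
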